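# Non-Bayesian Testing of What an Expert Rules Out

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert announces the distribution of a binary stochastic process. He is tested against one realization, by a test that passes the true distribution with probability one. We ask whether the verdict can depend only on which events he declares impossible. If such a test has the Baire property, it reverses the conclusion of Dekel and Feinberg: a generic announcement passes with probability one under a generic truth. Nevertheless, we construct a Borel test of this kind that cannot be manipulated. It puts a single yes-or-no question to the announced distribution, and its passing sets are ordered by inclusion exactly as distributions are ordered by absolute continuity. These sets are $G_{\delta\sigma}$, and the complexity cannot be lowered: if a Borel test respects absolute continuity and has $F_{\sigma\delta}$ passing sets, then one fixed announcement passes on every realization. **JEL Classification:** C12, C14, D83

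## 1 Introduction

We study how much of a stochastic theory one must know in order to test it. Bob claims to know the distribution of a process and hands Alice a theory, that is, a probability measure $\mu$ on the sequences of outcomes. Alice observes one sequence. Dekel and Feinberg (2005, 2006) propose that she pass Bob if the sequence lies in a category 1 set $T_\mu$ to which $\mu$ assigns probability one. A true expert then passes almost surely. The test is also *good*: each theory has a chance of passing under only a category 1 set of true distributions.

Such a test holds Bob to nothing except an assertion that he makes with certainty. It is natural to ask whether Alice can choose that assertion knowing only which events he considers certain. A related question comes from the remark of Dekel and Feinberg that inclusion of passing sets ranks predictions, the smaller set being the better one. Theories already have a ranking of this kind: $\mu$ is absolutely continuous with respect to $\nu$, written $\mu\ll\nu$, when $\mu$ rules out every event that $\nu$ rules out. Can the two rankings agree? We consider two properties of a test.

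1. It is *qualitative* if theories that rule out the same events have the same passing set.
2. It is *monotone* if $\mu\ll\nu$ implies $T_\mu\subset T_\nu$.

Property 2 implies property 1. It says that evidence which refutes a weaker theory also refutes a stronger one. Property 1 asks, for instance, that two Bayesians who share a model and have equivalent priors receive the same grade. Their forecasts merge (Blackwell and Dubins, 1962).

In familiar examples these properties cost nothing. Suppose Bob must announce a mixture of i.i.d. processes. Let him pass if the frequency of 1's converges to a point in the support of his prior. This test is monotone and good. We show that nothing like it works when all theories are allowed.

The literature has concentrated on a different requirement. A test is *non-manipulable* if, however Bob randomizes over theories, there is a realization on which he fails almost surely. Calibration tests can be manipulated (Foster and Vohra, 1998). So can every Borel test that passes the truth and uses only the forecasts made along the realized path (Shmaya, 2008). Dekel and Feinberg (2006) obtained a good non-manipulable test under the continuum hypothesis. Olszewski and Sandroni (2009) constructed one explicitly, without that hypothesis, and made Bob fail outside a category 1 set. Their test uses the numerical probabilities of infinitely many events. Pomatto, Al-Najjar and Sandroni (2014) connect testing with absolute continuity by restricting Bob's finitely additive theories. We restrict Alice's test instead. The closest question we know of is in Bienvenu and Merkle (2009), who show that equivalent computable measures can have different Martin-Löf random sequences. Their results concern particular notions of randomness, while ours cover all Borel tests.

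We have three main results. First, a monotone non-manipulable Borel test exists, and it needs only one bit from the theory (Theorem 1). Bob commits to his theory in advance. After seeing the data, Alice forms an event that depends on the data alone and checks whether the theory considered it possible. The test ranks theories perfectly: $T_\mu\subset T_\nu$ if and only if $\mu\ll\nu$.

Second, no qualitative test with the Baire property is good (Theorem 4). Under any such test, most theories pass with probability one under most distributions, where "most" has the meaning that Dekel and Feinberg give it. Thus goodness and non-manipulability, which can be had together in general, come apart under property 1.

Third, we determine how simple a monotone non-manipulable Borel test can be (Theorem 5). Its passing sets cannot all be $F_{\sigma\delta}$, since otherwise a single theory passes on every realization. This class includes the closed sets of tests that reject in finite time, the $F_\sigma$ sets of Olszewski and Sandroni, and sets defined by the convergence of empirical averages. The test of Theorem 1 lies in the dual class $G_{\delta\sigma}$.

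The next section proves these results. The last section shows by examples why their assumptions are needed.

## 2 Tests that Respect Absolute Continuity

Let $\Omega=\{0,1\}^\infty$. A *cylinder* is the set of extensions of a finite history. For a non-empty closed $F\subset\Omega$, let $\Delta(F)$ be the Borel probability measures on $F$, with the weak* topology. Two measures are *equivalent* if they have the same null sets. A set is *residual* if its complement is category 1. It has the *Baire property* if it differs from an open set by a category 1 set, as all Borel and analytic sets do.

A *test on $F$* is a set $T\subset\Delta(F)\times F$ whose sections $T_\mu$ are Borel and satisfy $\mu(T_\mu)=1$ for every $\mu$. We write $N$ for the complement of $T$, so that $\mu$ fails on $N_\mu$. Unless we say otherwise, $F=\Omega$. A Borel test is non-manipulable if for every Borel probability measure $\zeta$ on $\Delta(\Omega)$ there is an $\omega$ with $\zeta\{\mu:\omega\in T_\mu\}=0$.

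We use the main theorem of Dekel and Feinberg in the following form:

$$\text{if a Borel set } S \text{ is residual in } F, \text{ then } \{\lambda:\lambda(S)=1\} \text{ is residual in } \Delta(F). \tag{1}$$

It holds for every closed $F$. Indeed, if $E\subset F$ is closed and nowhere dense, then $\{\lambda:\lambda(E)\ge 1/n\}$ is closed and misses the dense set of measures with finite support in $F\setminus E$.

We also use the Kuratowski–Ulam theorem (Kechris, 1995, 8.41–8.42). If $Y$ has a countable base and $E\subset X\times Y$ is residual, then $E_x$ is residual for a residual set of $x$. The converse holds when $X$ and $Y$ are Polish and $E$ has the Baire property.

### 2.1 A test with one question

Let $I$ be the set of sequences with infinitely many 1's, a $G_\delta$ set with countable complement. For $\omega\in I$ let $t_k(\omega)$ be the date of the $k$-th 1. Enumerate the cylinders as $C_1,C_2,\dots$, and for $\omega\in I$ put

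$$L(\omega)=\{\omega'\in I: t_k(\omega')\ge t_k(\omega)\text{ for infinitely many }k\},$$

$$K(\omega)=\Omega\setminus\bigcup\{C_k: t_{2k}(\omega)-t_{2k-1}(\omega)\ge2\}.$$

Alice's question is the event $Q(\omega)=L(\omega)\cup K(\omega)$. For $\omega\notin I$ it is $Q(\omega)=\{\omega\}$. Define

$$T^*_\mu=\{\omega:\mu(Q(\omega))>0\}.$$

The main part of the question is $L(\omega)$: did Bob allow that the 1's would go on forever and yet, infinitely often, come at least as late as they did? The set $K(\omega)$ serves only to make the ranking exact.

**Theorem 1** *$T^*$ is a Borel test with $G_{\delta\sigma}$ passing sets, and:*

*(a) For every $\zeta$ there is a function $g$ such that $\zeta$-almost every theory fails on all $\omega\in I$ with $t_k(\omega)-t_{k-1}(\omega)\ge g(k)$ for all large $k$. In particular, $T^*$ is non-manipulable.*

*(b) $T^*_\mu\subset T^*_\nu$ if and only if $\mu\ll\nu$.*

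**Proof.** The set $\{(\omega,\omega'):\omega'\in Q(\omega)\}$ is Borel, so $\mu(Q(\omega))$ is a Borel function of $(\mu,\omega)$. Each $t_k$ is continuous on $I$. Hence the part of this set in $I\times\Omega$ is the union of a $G_\delta$ set and a relatively closed set, and we can write it as a decreasing intersection of relatively open sets $O_m$. The function $\omega\mapsto\mu(O_m(\omega))$ is lower semicontinuous on $I$, and

$$T^*_\mu\cap I=\bigcup_n\bigcap_m\{\omega\in I:\mu(O_m(\omega))>1/n\}.$$

Since $\Omega\setminus I$ is countable, $T^*_\mu$ is $G_{\delta\sigma}$.

Next we check that the truth passes. Outside $I$, the theory $\mu$ fails only at countably many points, none of them an atom. Let $A=I\setminus T^*_\mu$. By Fubini's theorem, $\mu\times\mu$-almost every $(\omega,\omega')\in A\times A$ satisfies $\omega'\notin L(\omega)$. By symmetry, almost every such pair also satisfies $\omega\notin L(\omega')$. But no pair satisfies both, since for large $k$ we would have $t_k(\omega')<t_k(\omega)<t_k(\omega')$. Hence $\mu(A)=0$.

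For (a), let $\bar\mu=\int\mu\,d\zeta(\mu)$. Choose $g(k)\ge2$ with $\bar\mu\{\omega\in I:t_k(\omega)\ge g(k)\}\le2^{-k}$, and put

$$Z=\{\omega\in I:t_k(\omega)\ge g(k)\text{ for infinitely many }k\}. \tag{2}$$

By the Borel–Cantelli lemma $\bar\mu(Z)=0$, so $\mu(Z)=0$ for $\zeta$-almost every $\mu$. If $\omega$ is as in (a), then $t_k(\omega)\ge g(k)$ for large $k$, and so $L(\omega)\subset Z$. Also $K(\omega)=\emptyset$, because all but finitely many cylinders have been removed. Hence $Q(\omega)\subset Z$, which proves (a).

For (b), it is immediate that $\mu\ll\nu$ implies $T^*_\mu\subset T^*_\nu$. If $\mu\not\ll\nu$, there is a closed set $E$ with $\nu(E)=0<\mu(E)$. Take $g$ as above for $\bar\mu=\nu$. Choose $\omega\in I$ such that $t_k(\omega)\ge g(k)$ for all $k$, and such that $t_{2k}(\omega)-t_{2k-1}(\omega)\ge2$ exactly when $C_k\cap E=\emptyset$. Then $K(\omega)=E$ and $\nu(L(\omega))=0$. Thus $\omega\in T^*_\mu\setminus T^*_\nu$. ■

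### 2.2 Most theories pass a qualitative test

The idea of the next result is to write a typical theory as an average of many typical theories. The realization is drawn from one of them. By (1), it looks typical from the point of view of the others, and their average is close to the original theory in total variation. We first record a standard property of averaging.

**Claim 2** *The averaging map $\Delta(F)^n\to\Delta(F)$ sends every non-empty open set onto a set with non-empty interior. Consequently, preimages of residual sets are residual, and so are images of residual Borel sets.*

**Proof.** A non-empty open set contains a tuple $(\rho_i)$ of measures with full support in $F$. It then contains every tuple that is within some $\eta>0$ of $(\rho_i)$ on the cells of some finite clopen partition of $F$. We may take $\eta<\rho_i(A)$ for all $i$ and all cells $A$. Let $\rho$ be the average of the $\rho_i$. If $|\nu(A)-\rho(A)|<\eta$ for every cell, then the probability measures

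$$\rho_i'=\sum_A\big(\rho_i(A)+\nu(A)-\rho(A)\big)\,\nu(\cdot\mid A)$$

form a tuple in the open set, and their average is $\nu$. This proves the first assertion.

It follows that the preimage of a closed nowhere dense set is nowhere dense, which gives the second. Finally, the image of a residual Borel set $B$ is analytic. If it were not residual, it would be category 1 in some non-empty open set $U$. Then $B$ would be category 1 in the preimage of $U$, which is open and non-empty. This is impossible. ■

**Lemma 3** *Let $W\subset\Delta(F)\times F$ be residual. There is a residual set of $\mu\in\Delta(F)$ with the following property. For $\mu$-almost every $\omega$ there are $\nu_1,\nu_2$, equivalent to $\mu$ and arbitrarily close to it in total variation, such that*

$$\mu=\tfrac12(\nu_1+\nu_2),\qquad(\nu_1,\omega)\in W,\qquad(\nu_2,\omega)\in W.$$

**Proof.** We may assume that $W$ is a dense $G_\delta$. Let $\mathcal G$ be the countable set of locally constant functions from $F$ to the positive rationals. For $g\in\mathcal G$, the map $\nu\mapsto\nu^g=g\nu/\int g\,d\nu$ is a homeomorphism of $\Delta(F)$. Hence

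$$W'=\{(\nu,\omega):(\nu^g,\omega)\in W\text{ for all }g\in\mathcal G\}$$

is a dense $G_\delta$. The section $W'_\nu$ is residual for a residual set of $\nu$. By (1) and the Kuratowski–Ulam theorem, the Borel set $P=\{(\nu,\rho):\rho(W'_\nu)=1\}$ is residual in $\Delta(F)^2$.

Given $n\ge2$ and $(\rho_1,\dots,\rho_n)$, write $\rho_{-i}$ for the average of the measures other than $\rho_i$. By Claim 2, the tuples satisfying $(\rho_{-i},\rho_i)\in P$ for every $i$ form a residual Borel set, and their averages form a residual set $A_n$. We show that every $\mu\in\bigcap_nA_n$ has the required property.

For each $n$, write $\mu$ as the average of such a tuple. The set $\bigcup_iW'_{\rho_{-i}}$ has probability one under each $\rho_i$, and so under $\mu$. Also $\rho_{-i}\le\frac n{n-1}\mu$. Therefore, for $\mu$-almost every $\omega$, there are probability densities $h_n$ with

$$h_n\le\frac n{n-1}\qquad\text{and}\qquad(h_n\mu,\omega)\in W'\qquad\text{for all }n\ge2. \tag{3}$$

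The bound implies $\|h_n-1\|_1\le2/(n-1)$ in $L^1(\mu)$. Fix such an $\omega$.

Consider the complete metric space

$$Y=\Big\{f\in L^1(\mu):0\le f\le2,\ \int f\,d\mu=1\Big\}$$

and its $G_\delta$ subset $Y_\omega=\{f\in Y:(f\mu,\omega)\in W\}$. We claim that $Y_\omega$ is dense.

The functions $g/\int g\,d\mu$ with $g\in\mathcal G$ and maximum less than 2 are dense in $Y$. To see this, replace $f\in Y$ by $(1-\delta)f+\delta$ for a small rational $\delta$, approximate by a member of $\mathcal G$ with values in $[\delta,2-\delta]$, and normalize. For such a $g$, the functions $gh_n/\int gh_n\,d\mu$ converge in $L^1(\mu)$ to $g/\int g\,d\mu$. By (3) they are at most 2 for large $n$, and then they belong to $Y_\omega$. This proves the claim.

Each set $\{f\in Y:\mu(f=0)\ge1/m\}$ is closed. It is nowhere dense because it contains no function $(1-\delta)f+\delta$. Finally, $f\mapsto2-f$ is an isometry of $Y$ onto itself. So for a residual set of $f$, both $f$ and $2-f$ are positive almost everywhere and lie in $Y_\omega$. Choose such an $f$ as close to 1 as desired, and let $\nu_1=f\mu$ and $\nu_2=(2-f)\mu$. ■

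The lemma says something about every test that has the Baire property and category 1 passing sets. Take $W=N$. Almost surely, a generic true theory is the average of two nearly identical theories, both equivalent to it and both rejected. This gives our second result, under an assumption weaker than property 1.

**Theorem 4** *Let $T$ be a test on $F$ with the Baire property. Suppose that $T$ is qualitative or, more generally, that whenever two equivalent theories both fail on a realization, their average fails on it too. Then for a residual set of theories $\mu$, the set $T_\mu$ is residual in $F$, and $\lambda(T_\mu)=1$ for a residual set of distributions $\lambda$. In particular, $T$ is not good.*

**Proof.** Let $U$ be an open set that differs from $N$ by a category 1 set. Suppose that $U$ contains a non-empty box $V\times C$, with $V$ open and $C$ clopen. Apply Lemma 3 with $W$ the complement of $U\setminus N$. Since $\{\mu:\mu(C)>0\}$ is open and dense, some $\mu\in V$ with $\mu(C)>0$ satisfies the conclusion of the lemma.

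For $\mu$-almost every $\omega\in C$ we obtain $\nu_1,\nu_2$, which we may take in $V$. Then $(\nu_i,\omega)\in U\cap W\subset N$ for $i=1,2$. By assumption their average $\mu$ fails on $\omega$. Hence $\mu(N_\mu)\ge\mu(C)>0$, a contradiction.

Thus $U$ is empty and $T$ is residual. The conclusion follows from the Kuratowski–Ulam theorem and (1). ■

Kechris and Sofronidis (2001) showed that invariants of a measure class given by countable structures are generically constant, and Wang (2026) obtains the same conclusion for further invariants. Theorem 4 is of a different kind. A passing set need not be generically constant: by Theorem 1 it can determine the measure class completely.

### 2.3 Simple tests have a theory that always passes

Theorem 4 leaves room for rejection on a small set, and $T^*$ uses that room. We now show that a topologically simpler test cannot. The method is to find a closed set $F$ in which the failure sets are residual, and to apply Theorem 4 there. The use of Baire category on a non-separable space of sequences comes from Friedman's (1981) Borel diagonalization theorem. Part (b) is also in the spirit of Stern's (1984) analysis of Borel sets of bounded rank.

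**Theorem 5** *Let $T$ be a Borel test. Suppose that either*

*(a) $T$ is qualitative and every $T_\mu$ is $F_\sigma$, or*

*(b) $T$ is monotone and every $T_\mu$ is $F_{\sigma\delta}$.*

*Then $T_\mu=\Omega$ for some theory $\mu$.*

**Proof.** Assume that every $N_\mu$ is non-empty. For a sequence of theories $a=(a_1,a_2,\dots)$, write $m(a)=\sum_n2^{-n}a_n$. The null sets of $m(a)$ depend only on the set of theories that appear in $a$.

*Part (a).* Let $X_0$ be the topological disjoint sum of the spaces $\Delta(F)$, over all non-empty closed $F\subset\Omega$. The space $X=X_0^{\mathbb N}$ is completely metrizable, and $m:X\to\Delta(\Omega)$ is continuous.

For a cylinder $C$, the set $\{\mu:N_\mu\cap C\neq\emptyset\}$ is analytic. Its preimage under $m$ is obtained from closed sets by the Souslin operation, and so has the Baire property (Kechris, 1995, 29.14). This preimage is invariant under finite permutations of coordinates. Given two non-empty open subsets of $X$, some finite permutation makes the first meet the second. Hence the preimage is either category 1 or residual (Kechris, 1995, 8.46). As there are countably many cylinders, there is one non-empty closed set $F$ such that $\overline{N_{m(a)}}=F$ for a residual set of $a$.

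The sequences whose first coordinate lies in the summand $\Delta(F)$ form an open set $\Delta(F)\times X$. By the Kuratowski–Ulam theorem we can fix the remaining coordinates, and so obtain a theory $\nu$ such that

$$\overline{N_{(\rho+\nu)/2}}=F\quad\text{for a residual set of }\rho\in\Delta(F).$$

Now $T'_\rho=F\cap T_{(\rho+\nu)/2}$ defines a qualitative Borel test on $F$. For a residual set of $\rho$, its failure set is a dense $G_\delta$ in $F$. This contradicts Theorem 4.

*Part (b).* We use the following theorem of Louveau (1980); see also Bourgain (1980). If a Borel set $N\subset\Delta(\Omega)\times\Omega$ has $G_{\delta\sigma}$ sections, then there are Borel sets $B(j,k,C)\subset\Delta(\Omega)$, indexed by integers $j,k$ and cylinders $C$, with

$$N=\bigcup_j\bigcap_k\bigcup_C B(j,k,C)\times C.$$

This time let $X=D^{\mathbb N}$, where $D$ is $\Delta(\Omega)$ with the discrete topology. Again $X$ is completely metrizable and $m$ is continuous. For a finite sequence of theories $p$, let $[p]\subset X$ be the set of its extensions. Write $pq$ for concatenation.

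Each of the countably many sets $m^{-1}(B(j,k,C))$ has the Baire property. So there are dense open sets $G_n\subset X$ and open sets $O_{jk}\subset X\times\Omega$ such that, for $a\in G=\bigcap_nG_n$,

$$\omega\in N_{m(a)}\iff\text{there is a }j\text{ with }(a,\omega)\in O_{jk}\text{ for all }k. \tag{4}$$

Let $V_{jk}(p)$ be the open set of those $\omega$ for which $(a,\omega)\in O_{jk}$ for some $a\in[p]$. For a countable $M\subset D$, let $M^*$ be the set of finite sequences from $M$, and put

$$H_{j,p}(M)=\bigcap_k\bigcap_{q\in M^*}V_{jk}(pq).$$

This is a $G_\delta$ set, and it shrinks as $M$ grows.

Call a non-empty countable set $M$ *saturated* if, for all $r\in M^*$, all $n,j,k$ and all cylinders $C$:

(i) $[rq]\subset G_n$ for some $q\in M^*$;

(ii) if $[rq]\times C\subset O_{jk}$ for some finite sequence $q$, then this holds for some $q\in M^*$.

Each $r$ requires countably many witnesses. By adding witnesses repeatedly, we can enlarge any countable set to a saturated one.

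*Step 1: if $M$ is saturated, then $H_{j,p}(M)\ne\emptyset$ for some $j$ and some $p\in M^*$.*

In the Polish space $M^{\mathbb N}$, the set $G\cap M^{\mathbb N}$ is residual by (i). So is the set of sequences that list every member of $M$. Let $E$ be the intersection of these two sets. The theories $m(a)$ with $a\in E$ are all equivalent, so they have a common failure set. Choose $\omega$ in it. By (4), $E$ is the union of the sets

$$E_j=\{a\in E:(a,\omega)\in O_{jk}\text{ for all }k\}.$$

By Baire's theorem some $E_j$ is dense in $[p]\cap M^{\mathbb N}$ for some $p\in M^*$. Then $\omega\in H_{j,p}(M)$.

*Step 2: there are $j$ and $p$ such that $H_{j,p}(M)\neq\emptyset$ for every countable $M$.*

Otherwise, choose for every pair $(j,p)$ a countable set $M_{j,p}$ with $H_{j,p}(M_{j,p})=\emptyset$. By adding these sets along with the witnesses, construct a saturated $M$ that contains $M_{j,p}$ for all $j$ and all $p\in M^*$. This $M$ contradicts Step 1. We now fix $j$ and $p$ and write $H$ for $H_{j,p}$.

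*Step 3: there are a countable set $M_0$ and a non-empty closed set $F$ such that $H(M)$ is a dense $G_\delta$ subset of $F$ for every countable $M\supset M_0$.*

For each cylinder that misses $H(M)$ for some countable $M$, choose one such $M$. Let $M_0$ be the union of these sets and the entries of $p$, and let $F=\overline{H(M_0)}$. If $M\supset M_0$, then $H(M)\subset H(M_0)$, and every cylinder that misses $H(M)$ also misses $H(M_0)$. So the two sets have the same closure.

*Step 4: for every theory $\nu$, the set $N_\nu\cap F$ is residual in $F$.*

Take a saturated $M\supset M_0\cup\{\nu\}$. By Step 3 it suffices to show that $H(M)\subset N_\nu$. Let $\omega\in H(M)$, and let $p_0$ be $p$ followed by $\nu$. Suppose that $p_{k-1}\in M^*$ extends $p_0$. Then $\omega\in V_{jk}(p_{k-1})$. Since $O_{jk}$ is open, (ii) and then (i) give a proper extension $p_k\in M^*$ of $p_{k-1}$ with

$$[p_k]\times\{\omega\}\subset O_{jk}\qquad\text{and}\qquad[p_k]\subset G_k.$$

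The sequences $p_k$ build a point $a\in G$, and $\omega\in N_{m(a)}$ by (4). Since $\nu$ appears in $a$, we have $\nu\ll m(a)$. Monotonicity gives $\omega\in N_\nu$.

The restriction of $T$ to $\Delta(F)\times F$ is therefore a qualitative Borel test on $F$ whose passing sets are all category 1 in $F$. This contradicts Theorem 4. ■

## 3 Discussion and extensions

Theorem 1 shows that $F_{\sigma\delta}$ cannot be replaced by $G_{\delta\sigma}$ in Theorem 5(b). One may wonder whether the difference between parts (a) and (b) is an artifact of the proof. It is not. Giving up monotonicity while keeping property 1 allows a simpler test.

**Proposition 6** *There is a qualitative non-manipulable Borel test in which every passing set is the union of an $F_\sigma$ set and a $G_\delta$ set, and hence is $F_{\sigma\delta}$.*

**Proof.** For $\omega,\omega'\in I$, write $\omega\preceq\omega'$ if $t_k(\omega)\le t_k(\omega')$ for all large $k$. Put

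$$A_\mu=\{\omega\in I:\mu\{\omega'\in I:\omega\preceq\omega'\}=0\},$$

$$R_\mu=\{\omega'\in I:\mu\{\omega\in A_\mu:\omega\preceq\omega'\}>0\}.$$

Let $N_\mu=A_\mu$ if $\mu(A_\mu)=0$, and $N_\mu=R_\mu$ otherwise. Fubini's theorem gives $\mu(R_\mu)=0$, so this is a test. It is Borel and depends only on the null sets of $\mu$.

The relation $\preceq$ is a countable union of closed subsets of $I\times I$. The measure of a section of a closed set is an upper semicontinuous function of the other coordinate. Hence $A_\mu$ is $G_\delta$ and $R_\mu$ is relatively $F_\sigma$ in $I$. The passing sets therefore have the stated form.

Given $\zeta$, take $g$ and $Z$ as in (2), and take $\omega^*\in I$ with $t_k(\omega^*)\ge g(k)$ for all $k$. For $\zeta$-almost every $\mu$ we have $\mu(Z)=0$. Every $\omega'\succeq\omega^*$ lies in $Z$, so $\omega^*\in A_\mu$. Every $\omega\in I\setminus Z$ satisfies $\omega\preceq\omega^*$, so $\omega^*\in R_\mu$ whenever $\mu(A_\mu)>0$. In both cases $\mu$ fails on $\omega^*$. ■

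Absolute continuity puts no bound on how small an event's probability under $\nu$ can be, given its probability under $\mu$. This is the source of the difficulty. If we rank theories by finite relative entropy instead, the conflict with goodness disappears. The construction is a variation on that of Olszewski and Sandroni (2009).

**Proposition 7** *There is a good non-manipulable Borel test such that $T_\mu\subset T_\nu$ whenever the relative entropy $d(\mu\|\nu)$ is finite.*

**Proof.** Let $\Phi(\alpha)=e^{-1/\alpha^2}$. On $(0,1]$ this function is increasing and satisfies $\Phi(\alpha)\le\alpha$. Let $\Phi^n$ be its $n$-th iterate. For $\omega\in I$ put

$$\pi_k(\mu,\omega)=\mu\{\omega'\in I:t_k(\omega')\ge t_k(\omega)\}.$$

Pass $\mu$ on $\omega$ if $\omega\notin I$, or if for some $n\ge0$ we have $\pi_k(\mu,\omega)\ge\Phi^n(2^{-k})$ for all large $k$. Since $\mu\{\omega\in I:\pi_k(\mu,\omega)<2^{-k}\}\le2^{-k}$, the truth passes almost surely.

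If $d=d(\mu\|\nu)$ is finite, then $\mu(A)\log(1/\nu(A))\le d+\log2$ for every event $A$ of positive $\mu$-probability. So for all small $\alpha$, the inequality $\mu(A)\ge\alpha$ implies $\nu(A)\ge\Phi(\alpha)$. Hence, if $\mu$ passes on $\omega$ with index $n$, then $\nu$ passes with index $n+1$.

Given $\zeta$, let $\bar\mu=\int\mu\,d\zeta(\mu)$ and $\varepsilon_k=\Phi^k(2^{-k})$. Choose $g(k)$ with $\bar\mu\{\omega\in I:t_k(\omega)\ge g(k)\}\le2^{-k}\varepsilon_k$. By Markov's inequality and the Borel–Cantelli lemma, $\zeta$-almost every $\mu$ gives this event probability less than $\varepsilon_k$ for all large $k$. Every such $\mu$ fails on each $\omega\in I$ with $t_k(\omega)\ge g(k)$ infinitely often, and these $\omega$ form a residual set. So the test is non-manipulable. Taking $\zeta$ to be a point mass and using (1) shows that it is good. ■

Theorems 4 and 5 also need their measurability assumptions. Without them, the axiom of choice supplies a monotone good test.

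**Proposition 8** *There is a monotone test whose passing sets are all category 1 and $F_\sigma$.*

**Proof.** Take a maximal family $(\lambda_i)$ of mutually singular theories. By Proposition 1 of Dekel and Feinberg (2005), each $\lambda_i$ assigns probability one to a category 1 set $S_i$, which we may take to be $F_\sigma$. Let $J(\mu)$ be the set of $i$ for which $\lambda_i$ is not singular to $\mu$. This set is countable, because the $\mu$-absolutely continuous parts of these $\lambda_i$ are carried by sets of positive $\mu$-measure with pairwise null intersections.

Put $T_\mu=\bigcup_{i\in J(\mu)}S_i$. If $\mu\ll\nu$ then $J(\mu)\subset J(\nu)$, so $T_\mu\subset T_\nu$. If $\mu(T_\mu)<1$, then $\mu$ conditioned on the complement of $T_\mu$ is singular to every $\lambda_i$, contrary to maximality. ■

By Theorem 4, this test lacks the Baire property. Bob's null sets thus suffice to single out a small event, but no Borel rule can do it.

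Finally, we comment on who should ask the question. In the approach of Dekel and Feinberg, the event on which Bob is tested comes from his theory. Theorem 1 shows that it can come from the data instead, and that one yes-or-no answer is then enough to prevent manipulation. The price is considerable. The realizations on which Bob is exposed are dense and uncountable, but for most theories they form a category 1 set, and the verdict requires the entire sequence. Theorems 4 and 5 show that no monotone non-manipulable Borel test can have category 1 passing sets or always deliver its rejections in finite time.
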